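# ON THE RANGE OF LOADS THAT ONE SIMULATION CAN COVER WITH LIKELIHOOD RATIO DERIVATIVE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

L'Ecuyer (1995) gave conditions under which the likelihood ratio derivative estimator over a busy cycle has a finite $k$-th moment throughout an interval of parameter values. We determine how far such an interval can be extended toward saturation by choosing the sampling densities. The model is a single-server queue with a smooth input family, light-tailed score and service times, and a parameter-free cost such as the cycle length or the total waiting time. The answer depends on $k^*=1/(1-\rho^2)$, where $\rho\in(0,1)$ is the correlation, at saturation, between the score and the increment of the waiting time. If $k<k^*$, one sampler with independent variates covers all loads close enough to saturation. If $k>k^*$, this is impossible for every sampler that sees only the customer index, the current waiting time and a finite memory. Covering the loads at small distances between $\varepsilon'$ and $\varepsilon$ from saturation then takes on the order of $\log(\varepsilon/\varepsilon')$ memory states. Without memory, we find the exact limit of the attainable ratio $\varepsilon/\varepsilon'$. For the number of customers in an M/M/1 busy cycle, an explicit sampler gives a finite variance at every stable load, and no sampler in the above class does so for a higher moment.

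( DERIVATIVE ESTIMATION, LIKELIHOOD RATIO, HEAVY TRAFFIC, LOWER BOUNDS )

## 1. Introduction

One attraction of the likelihood ratio (LR) method is that a single simulation estimates a derivative over a whole interval. Assumption A3($k$) of L'Ecuyer (1995) guarantees a finite $k$-th moment on such an interval when the horizon is random. The intervals obtained there for the M/M/1 busy cycle are short: simulating at load $0.8$ gives a finite variance on $(0.7514,0.8233)$, and what happens outside is left open. However, the framework of that paper allows the $i$-th variate to be drawn from an arbitrary density $g_i$. This note asks how much any such choice can achieve, and whether state dependence or memory helps.

Under $P_\theta$, let the inputs $\zeta_1,\zeta_2,\dots$ be independent, with a positive density $f_\theta$ relative to a $\sigma$-finite measure $\nu$. Let $\mathcal F_n=\sigma(\zeta_1,\dots,\zeta_n)$. For a given real function $x$, put
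$$X_i=x(\zeta_i),\qquad W_i=X_1+\dots+X_i,\qquad \tau=\min\{i\ge1: W_i\le0\}.$$
In a GI/G/1 queue, $\zeta_i=(B_i,A_i)$ consists of a service time and an interarrival time, and $X_i=B_i-A_i$. Then $\tau$ is the number of customers in the first busy cycle, and $W_i$, for $i<\tau$, is the waiting time of customer $i+1$. We normalize the parameter so that saturation occurs at $\theta=1$.

Let $h$ be an $\mathcal F_\tau$-measurable cost and $\alpha(\theta)=E_\theta[h]$. Suppose the inputs are generated from a law $G$ under which $(\zeta_1,\dots,\zeta_n)$ has density $\bar g_n$. With $d_\theta=\partial\ln f_\theta/\partial\theta$, the LR estimator of $\alpha'(\theta)$ is
$$\psi(\theta)=h\,S(\theta)L(\theta),\qquad S(\theta)=\sum_{i=1}^\tau d_\theta(\zeta_i),\qquad L(\theta)=\frac{\prod_{i=1}^\tau f_\theta(\zeta_i)}{\bar g_\tau(\zeta_1,\dots,\zeta_\tau)},\tag{1}$$
with $\psi=L=0$ if $\tau=\infty$. For real $k>1$, we say that $G$ *covers $\theta$ at order $k$* if $P_\theta\ll G$ on $\mathcal F_\tau$ and $E_G|\psi(\theta)|^k<\infty$.

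Let $\rho$ be the correlation of $X_1$ and $d_1(\zeta_1)$ under $P_1$, and define
$$k^*=\frac1{1-\rho^2}.\tag{2}$$
We consider samplers whose next draw depends on $i$, on $W_i$, and on a hidden memory with finitely many states. Under the smoothness, tail and cost conditions of Assumption C below, we prove the following.

- For $k<k^*$, one sampler with independent variates covers an interval $[1-\varepsilon_0,1)$, and its cycle length has all moments (Proposition 1).
- For $k>k^*$, the largest ratio $\varepsilon/\varepsilon'$ for which a sampler without memory covers $[1-\varepsilon,1-\varepsilon']$ tends, in heavy traffic, to
$$\Lambda_k=\frac{\sqrt{k-1}+\sqrt{k^*-1}}{\sqrt{k-1}-\sqrt{k^*-1}}\tag{3}$$
(Proposition 2).
- For $k>k^*$ and small $\varepsilon$, the number of memory states needed to cover that interval is of order $1+\ln(\varepsilon/\varepsilon')$. Hence no finite-memory sampler covers an interval ending at saturation (Proposition 3).

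For the number of customers in a GI/M/1 cycle, with interarrival times of finite positive variance, we also characterize when a sampler without memory can give a finite variance on the entire stability region (Proposition 4).

Single-run estimation over a parameter set is developed in Rubinstein (1991) and Rubinstein and Shapiro (1993). The closest earlier work on queues is that of Asmussen and Rubinstein (1992, 1993), who study the variance of these estimators in heavy traffic and as a function of the simulated parameter. Glynn and L'Ecuyer (1995) and Rhee and Glynn (2017) give more general differentiability conditions. The exponential bounds in §2 are of a standard kind; see Glynn and Iglehart (1989) and Sadowsky (1993).

In rare-event simulation, the failure of a single change of measure, and its repair by mixtures, are studied by Glasserman and Wang (1997) and Glasserman and Juneja (2008). Bassamboo, Juneja and Zeevi (2005) prove a lower bound for state-independent sampling with heavy tails. Those results concern efficiency as an event becomes rare. We are not aware of an earlier form of the threshold (2), or of a bound on the memory needed for a moment to be finite.

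Section 2 states the assumption and gives the tools for upper bounds. Propositions 1–3 are proved in §3, and §4 applies them to three queueing models.

## 2. The Assumption and the Class of Samplers

Write $f=f_1$ and $d=d_1$. The symbols $E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the expectation, inner product and $L^2$ norm under $f\,d\nu$. Relative entropy is denoted by $D(\cdot\|\cdot)$, and $K$ is a finite constant that may change from line to line.

**ASSUMPTION C.** There is an open interval $\Upsilon$ containing 1 such that the following hold.

(a) For each $z$, $f_\theta(z)$ is continuously differentiable in $\theta\in\Upsilon$. There are a function $V\ge1+x^+$ and a constant $\eta_0>0$ such that $|d_\theta|\le V$ for $\theta\in\Upsilon$ and $E[(1+x^2)e^{\eta_0V}]<\infty$.

(b) Under $P_1$, $X_1$ has mean zero and a Lebesgue density, and $0<\rho<1$.

(c) The cost $h$ does not depend on $\theta$, and has moments of all orders under $P_\theta$ for $\theta\in\Upsilon$, $\theta<1$. Also, $|h|\ge1$ whenever $W_i\ge1$ for some $i<\tau$. ■

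Assumption C is in force throughout §§2–3. Part (a) gives $|\ln(f_\theta/f)|\le|\theta-1|V$. By dominated convergence, $E_\theta X_1=(\theta-1)\langle x,d\rangle+o(\theta-1)$, and $E_\theta d_\theta(\zeta_1)=0$ near $\theta=1$. We shrink $\Upsilon$ so that, for all $\theta<1$ in $\Upsilon$, the drift $E_\theta X_1$ is negative, $V$ has an exponential moment under $f_\theta$, and $d_\theta$ has mean zero and is not a.e. zero. From now on, $\theta$ denotes such a point.

Decompose the score as
$$d=\beta x+u,\qquad \langle u,x\rangle=0,\qquad a=\beta\|x\|,\qquad b=\|u\|.$$
Then $\beta>0$, $Eu=0$, $\|d\|^2=a^2+b^2$, and $a^2=(k^*-1)b^2$.

A *sampler with $m$ states* carries a memory $Y_i\in\{1,\dots,m\}$, with $Y_0=1$. Its *configuration* after $i$ steps is $\xi_i=(i,W_i,Y_i)$. Given the past, it draws $(\zeta_{i+1},Y_{i+1})$ from a density $g(z,y\mid\xi_i)$ relative to $\nu$ times counting measure. The kernel $g$ is only required to be measurable. The sampler is defined for all $i$, and $G$ is the resulting law of the inputs.

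The sampler is *memoryless* if $m=1$. It is *independent* if, in addition, the density $g_i$ of $\zeta_i$ does not depend on $W_{i-1}$. This last class is the one used in §3 of L'Ecuyer (1995). A mixture of $m$ memoryless samplers is a sampler with $m$ states.

For a positive density $g$, let
$$\Phi_k(\theta,g,s)=\int f_\theta^k\,g^{1-k}e^{sx}\,d\nu .$$

**LEMMA 1.** *(a) For functions $w_i\ge0$ and $s\ge0$,*
$$\int_{\{\tau=n\}}\prod_{i=1}^n w_i(z_i)\,d\nu^n\le\Big(\int w_n\,d\nu\Big)\prod_{i<n}\int w_ie^{sx}\,d\nu .$$

*(b) The sum $V_\tau=\sum_{i\le\tau}V(\zeta_i)$ has an exponential moment under $P_\theta$. If $P_\theta\ll G$ on $\mathcal F_\tau$, then $\psi(\theta)$ is unbiased for $\alpha'(\theta)$.*

*(c) An independent sampler with positive densities covers $\theta$ at order $k$ if, for some $k_1>k$ and $s\ge0$, the sequences $\Phi_{k_1}(\theta,g_i,0)$ and $\Phi_{k_1}(\theta,g_i,s)$ are bounded and the second has upper limit less than 1.*

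*(d) If an independent sampler has $g_i\le2f$ and $\int xg_i\,d\nu\le-c\,i^{-1/4}$ for some $c>0$ and all $i$, then $\tau$ has moments of all orders under $G$.*

PROOF. Part (a) holds because $e^{sW_{n-1}}\ge1$ on $\{\tau=n\}$.

For (b), choose $s>0$ and then $\eta>0$ so small that $\int f_\theta e^{\eta V+sx}d\nu<1$, and apply (a) with $w_i=f_\theta e^{\eta V}$. This gives $E_\theta e^{\eta V_\tau}<\infty$. For $|\theta'-\theta|<\eta/2$, the derivative of $h\prod_{i\le\tau}f_{\theta'}(\zeta_i)/f_\theta(\zeta_i)$ in $\theta'$ is bounded by $|h|V_\tau e^{\eta V_\tau/2}$, which is $P_\theta$-integrable. Hence $\alpha'(\theta)=E_\theta[hS(\theta)]=E_G\psi(\theta)$.

For (c), part (a) gives $E_\theta L^{k_1-1}=E_GL^{k_1}<\infty$. Since $hS$ has all moments under $P_\theta$, Hölder's inequality shows that $E_G|\psi|^k=E_\theta[|hS|^kL^{k-1}]$ is finite.

For (d), when $s>0$ is small and $i\le n$, we have $\int e^{sx}g_i\,d\nu\le1-cs\,n^{-1/4}+Ks^2$. Taking $s=c\,n^{-1/4}/(2K)$ gives $G(\tau>n)\le E_Ge^{sW_n}\le\exp(-c^2\sqrt n/(4K))$ for large $n$. ■

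The costs $h=\tau$ and $h=\sum_{i<\tau}W_i$ are at most $V_\tau^2$, so both satisfy C(c).

**LEMMA 2.** *Let $q$ be bounded, with $Eq=0$. As $\varepsilon\downarrow0$, uniformly for $t,s\ge0$ in bounded sets,*
$$\Phi_k\big(1-t\varepsilon,\,f(1-\varepsilon q),\,\varepsilon s\big)=1+\frac{\varepsilon^2}2\Big[\|ktd-(k-1)q-sx\|^2-kt^2\|d\|^2+(k-1)\|q\|^2\Big]+o(\varepsilon^2),\tag{4}$$
$$D\big(f(1-\varepsilon q)\,\big\|\,f_{1-t\varepsilon}\big)=\frac{\varepsilon^2}2\|q-td\|^2+o(\varepsilon^2).\tag{5}$$

PROOF. It suffices to consider sequences along which $t$ and $s$ converge. Suppose that $U_\varepsilon/\varepsilon\to p$ pointwise, $|U_\varepsilon|\le K\varepsilon(V+|x|)$, and $U_\varepsilon\le K\varepsilon V$. Since $|e^U-1-U|\le U^2e^{U^+}/2$, dominated convergence gives
$$Ee^{U_\varepsilon}=1+EU_\varepsilon+\tfrac12\varepsilon^2\|p\|^2+o(\varepsilon^2).$$
Apply this to $U'=\ln(f_{1-t\varepsilon}/f)$ and $U''=\ln(1-\varepsilon q)$, whose exponentials have mean 1. It gives $EU'=-\varepsilon^2t^2\|d\|^2/2+o(\varepsilon^2)$ and $EU''=-\varepsilon^2\|q\|^2/2+o(\varepsilon^2)$. Applying it to $kU'-(k-1)U''+\varepsilon sx$ now yields (4).

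The left side of (5) equals $EU''-EU'-\varepsilon E[q(U''-U')]$. Its last term is $\varepsilon^2\langle q,q-td\rangle+o(\varepsilon^2)$, and (5) follows. ■

We will use the fact that bounded functions orthogonal to $1$ and $x$ are dense among all $L^2$ functions orthogonal to $1$ and $x$. To see this, truncate, and correct the two inner products with two fixed bounded functions.

## 3. How Far a Single Simulation Reaches

### 3.1. Orders Below the Threshold

**PROPOSITION 1.** *If $1<k<k^*$, there are $\varepsilon_0>0$ and an independent sampler that covers every $\theta\in[1-\varepsilon_0,1)$ at order $k$. Under this sampler, $\tau$ has moments of all orders.*

PROOF. Fix $k_1\in(k,k^*)$. At order $k_1$, with $q=0$, $t=1$ and $s=k_1\beta$, the bracket in (4) equals $k_1[(k_1-1)b^2-a^2]<0$. So there is an $\varepsilon_0$ such that, for $0<\varepsilon\le\varepsilon_0$,
$$\Phi_{k_1}(1-\varepsilon,f,\varepsilon k_1\beta)<1\qquad\text{and}\qquad\Phi_{k_1}(1-\varepsilon,f,0)<\infty.$$
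Now choose $q$ with $|q|\le1/2$, $Eq=0$ and $\langle q,x\rangle>0$, and let $g_i=f(1-i^{-1/4}q)$. Then $1/2\le g_i/f\le2$ and $g_i/f\to1$ uniformly. Parts (c) and (d) of Lemma 1 apply. ■

The densities vary with $i$ because sampling from $f$ itself would give an infinite mean cycle length.

### 3.2. An Entropy Bound for Every Sampler

The lower bounds rest on one observation. A critical queue can produce very long cycles, and a sampler that covers $\theta$ must imitate every such queue whose inputs are close to $f_\theta$.

Call a probability density $r$ a *test density* if $r/f$ is bounded and $\int xr\,d\nu=0$. Put $\sigma_r^2=\int x^2r\,d\nu$. Fix $x_0>0$ with $P_1(X_1>x_0)>0$, and let $r_+$ be $f$ conditioned on $\{x>x_0\}$. For large $n$, let
$$n_0=\lceil n^{3/4}\rceil,\qquad N=n+2n_0.$$
Let $R$ be the law of $N$ independent inputs, the first $n_0$ with density $r_+$ and the others with density $r$. Write $k'=k/(k-1)$.

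**LEMMA 3.** *Given a sampler $G$ with $m$ states and $\eta>0$, there is a sampler $G^\circ$ with $m$ states and a positive kernel that has the following property. If $G$ covers $\theta$ at order $k$ and $r$ is a test density, then, on $\mathcal F_N$ and for all large $n$,*
$$D(R\|G^\circ)\le n\,[\,k'D(r\|f_\theta)+\eta\,].\tag{6}$$

PROOF. Since $d_\theta$ has mean zero and is not a.e. zero, $c_0=\inf_cE_\theta|c+d_\theta(\zeta_1)|$ is positive. Since $E_\theta\tau<\infty$, optional stopping gives
$$E_\theta[S(\theta)\mid\mathcal F_{N+1}]=\sum_{i\le N+1}d_\theta(\zeta_i)\quad\text{on }\{\tau>N\}.$$
By Jensen's inequality, $E_\theta[|S(\theta)|\mid\mathcal F_N]\ge c_0$ on that event. Let $H\in\mathcal F_N$ be contained in $H_0=\{\tau>N,\ W_{n_0}\ge1\}$. By C(c) and Hölder's inequality,
$$c_0P_\theta(H)\le E_\theta[|hS|;H]=E_G[|\psi|;H]\le(E_G|\psi|^k)^{1/k}\,G(H)^{1/k'}.\tag{7}$$

Under $R$, we have $W_{n_0}>x_0n^{3/4}$, and the later increments are centered with finite variance. Kolmogorov's inequality therefore gives $R(H_0)\to1$.

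Let $\bar r$, $\bar f_\theta$ and $\bar g$ be the densities of the first $N$ inputs under $R$, $P_\theta$ and $G$. Put $D=D(r\|f_\theta)$, which is finite. By the law of large numbers, $n^{-1}\ln(\bar r/\bar f_\theta)\to D$ in $R$-probability. For $\delta>0$, apply (7) to
$$H=H_0\cap\{\bar r\le e^{n(D+\delta)}\bar f_\theta\}\cap\{\bar g\le e^{-nk'(D+2\delta)}\bar r\}.$$
This gives
$$R(H)\le e^{n(D+\delta)}P_\theta(H)\le Ke^{n(D+\delta)}G(H)^{1/k'}\le Ke^{-n\delta}.$$
Consequently, $\ln(\bar r/\bar g)\le nk'(D+2\delta)$ with $R$-probability tending to 1.

Choose $\eta_1\in(0,1)$ with $-\ln(1-\eta_1)<\eta$, and let $G^\circ$ have kernel $(1-\eta_1)g(z,y\mid\xi)+\eta_1f(z)/m$. Its input density satisfies both $\bar g^\circ\ge(1-\eta_1)^N\bar g$ and $\bar g^\circ\ge\eta_1^N\prod_if(z_i)$. The second inequality shows that $\ln(\bar r/\bar g^\circ)\le KN$ everywhere. Together with the first, it gives
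$$\limsup_nD(R\|G^\circ)/n\le k'(D+2\delta)-\ln(1-\eta_1).$$
Let $\delta\downarrow0$. ■

The passage from (7) to relative entropy is a form of the duality between Rényi divergence and rare-event probabilities in Atar, Chowdhary and Dupuis (2015).

Next we show that the time and the waiting time say little about which test density is in use. Let $I$ be uniform on $\{n_0,\dots,n_0+n-1\}$ and independent of everything else. Let $\Pi_n$ be the Markov kernel that sends $e\in\mathbb R$ to the law of $(I,\,W_{n_0}+e\sqrt{I-n_0})$, with the first $n_0$ inputs drawn from $r_+$. This kernel does not depend on $r$. Let $\mathcal N_\sigma$ be the centered normal law with variance $\sigma^2$.

**LEMMA 4.** *The total variation distance between the law of $(I,W_I)$ under $R$ and $\mathcal N_{\sigma_r}\Pi_n$ tends to 0.*

PROOF. Prokhorov's (1952) theorem states that standardized sums of i.i.d. variables with a Lebesgue density and finite variance converge to the normal law in total variation. Apply it to $W_i-W_{n_0}$, which is independent of $W_{n_0}$, and average over $i$. ■

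### 3.3. Samplers Without Memory

**LEMMA 5.** *Suppose a memoryless sampler covers $\theta_1$ and $\theta_2$ at order $k$. Let $r_1,r_2$ be test densities and $M,M'>0$. Put $r_M=(Mr_1+r_2)/(M+1)$, and let $\chi$ be the total mass of $(M'\mathcal N_{\sigma_{r_1}})\wedge\mathcal N_{\sigma_{r_2}}$. Then*
$$\chi\,\big[M D(r_1\|r_M)+D(r_2\|r_M)\big]\le k'\big[MM'D(r_1\|f_{\theta_1})+D(r_2\|f_{\theta_2})\big].\tag{8}$$

PROOF. Let $\pi_j$ be the law of $\xi_I$ when the test density is $r_j$. By Lemma 3 and the chain rule for relative entropy, for large $n$,
$$\int D\big(r_j\,\|\,g^\circ(\cdot\mid\xi)\big)\,\pi_j(d\xi)\le k'D(r_j\|f_{\theta_j})+\eta,\qquad j=1,2.$$
Over all densities $g$, the sum $MD(r_1\|g)+D(r_2\|g)$ is smallest at $g=r_M$. Integrate this sum, with $g=g^\circ(\cdot\mid\xi)$, against $(M'\pi_1)\wedge\pi_2$. By Lemma 4, that measure has mass at least $\chi-o(1)$. Let $n\to\infty$ and then $\eta\downarrow0$. ■

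**PROPOSITION 2.** *Let $k>k^*$ and $\lambda>1$, and define $\Lambda_k$ by (3).*

*(a) If $\lambda<\Lambda_k$, then for every sufficiently small $\varepsilon$, some i.i.d. sampler covers $[1-\lambda\varepsilon,1-\varepsilon]$ at order $k$, and its cycle length has all moments.*

*(b) If $\lambda>\Lambda_k$, then for every sufficiently small $\varepsilon$, no memoryless sampler covers both $1-\lambda\varepsilon$ and $1-\varepsilon$ at order $k$.*

PROOF. Put $\kappa=\sqrt{(k^*-1)/(k-1)}<1$. Then $a^2=(k-1)\kappa^2b^2$ and $\Lambda_k=(1+\kappa)/(1-\kappa)$.

(a) Choose $k_1>k$ with $\lambda<\Lambda_{k_1}$, and let $\kappa_1$ be the corresponding value of $\kappa$. At order $k_1$, with $q=u$ and $s=k_1t\beta$, the bracket in (4) equals
$$k_1(k_1-1)\,b^2\,[(t-1)^2-\kappa_1^2t^2].$$
This is negative for $1/(1+\kappa_1)<t<1/(1-\kappa_1)$, and hence on some interval $[t_0,\lambda t_0]$. It remains negative there if $u$ is replaced by a bounded $q$ that is close enough in $L^2$. We may choose this $q$ with $Eq=0$ and $\langle q,x\rangle>0$. By Lemmas 1 and 2, for small $\varepsilon$ the i.i.d. sampler with density $f(1-\varepsilon q)$ covers $[1-\lambda t_0\varepsilon,1-t_0\varepsilon]$ and has the stated moments. Rescale $\varepsilon$.

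(b) Suppose that, along a sequence $\varepsilon\downarrow0$, some memoryless sampler covers $1-t_1\varepsilon$ and $1-t_2\varepsilon$, where $t_1=1$ and $t_2=\lambda$. The sampler may depend on $\varepsilon$.

Let $v_1,v_2$ be bounded and orthogonal to $1$ and $x$. Apply (8) with $r_j=f(1-\varepsilon v_j)$ and $M'=1$. Both variances tend to $\|x\|^2$, so $\chi\to1$. Expand the left side by Taylor's formula and the right side by (5). In the limit,
$$\frac M{M+1}\|v_1-v_2\|^2\le k'\big[M\|v_1-t_1d\|^2+\|v_2-t_2d\|^2\big].$$
Optimizing over $M$ gives
$$\|v_1-v_2\|\le\sqrt{k'}\,\big(\|v_1-t_1d\|+\|v_2-t_2d\|\big).$$
By density, this also holds for
$$v_1=t_1(1-(k-1)\kappa)\,u,\qquad v_2=t_2(1+(k-1)\kappa)\,u.$$
For these functions, $\sqrt{k'}\,\|v_j-t_jd\|=k\kappa bt_j$. The inequality becomes
$$t_2-t_1+(k-1)\kappa(t_1+t_2)\le k\kappa(t_1+t_2),$$
which says that $\lambda\le\Lambda_k$. This is a contradiction. ■

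In this limit, therefore, dependence on the time and on the waiting time gains nothing over i.i.d. sampling.

### 3.4. Samplers with Finite Memory

A sampler with memory can learn from its own output, and the preceding argument no longer applies. We show instead that each scale of the distance to saturation uses up a fixed amount of memory.

**PROPOSITION 3.** *Let $k>k^*$. There are positive constants $c_1,c_2,\varepsilon_0$ with the following property. For $0<\varepsilon'<\varepsilon\le\varepsilon_0$, the least number $m$ of states in a sampler that covers $[1-\varepsilon,1-\varepsilon']$ at order $k$ satisfies*
$$c_1\ln(\varepsilon/\varepsilon')\le m\le1+c_2\ln(\varepsilon/\varepsilon').$$
*In particular, no sampler with finitely many states covers an interval $(\theta_1,1)$ at order $k$.*

PROOF. For the upper bound, fix a ratio in $(1,\Lambda_k)$. Cover the interval with pieces of that ratio, as in Proposition 2(a), and mix the resulting $m$ samplers with equal weights. The likelihood ratio of the mixture is at most $m$ times that of any component. Since $E_G|\psi|^k=E_\theta[|hS|^kL^{k-1}]$, the mixture covers every piece.

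The lower bound takes five steps.

*Step 1: constants.* The function $v=ku$ satisfies
$$k'\|v-d\|^2=k(k-1)b^2+k'a^2<k^2b^2=\|v\|^2,$$
because $k>k^*$. By density, we can fix a bounded $v$, orthogonal to $1$ and $x$, and a number $\gamma\in(0,1)$, such that $k'\|v-d\|^2<\gamma\|v\|^2$.

For $e>0$, let $r^e=f(1-ev)$ and $D^e=D(r^e\|f)$. By (5) and Taylor's formula, we can choose $\varepsilon_0$ so that, for $0<e\le\varepsilon_0$, we have $|ev|\le1/2$ and
$$k'D(r^e\|f_{1-e})<\gamma D^e,\qquad \tfrac13e^2\|v\|^2\le D^e\le\tfrac23e^2\|v\|^2\le1,\qquad \operatorname{Var}_{r^e}\ln(r^e/f)\le3D^e.\tag{9}$$
Put $\delta=(1-\gamma)/4$. Choose $C\ge1$ so large that
$$\gamma(C+1)+2+2\sqrt{3(C+1)}\le(1-3\delta)C,\qquad \frac2\delta\sum_{l\ge1}e^{-\delta Cl}\le\frac\delta2.\tag{10}$$
Finally, let $\lambda=\exp(-C)/(4\sqrt{C+1})$. None of these constants depends on the sampler.

Now suppose that a sampler with $m$ states covers $[1-\varepsilon,1-\varepsilon']$. Let
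$$J=1+\Big\lfloor\frac{\ln(\varepsilon/\varepsilon')}{\ln(1/\lambda)}\Big\rfloor .$$
For $1\le j\le J$, let $r_j$ and $D_j$ be the values of $r^e$ and $D^e$ at $e=\varepsilon\lambda^{j-1}$, and let $R_j$ be the associated law of $N$ inputs. Put $T_j=\lceil C/D_j\rceil$, so that $C\le T_jD_j\le C+1$.

By (9) and Lemma 3, one sampler $G^\circ$ with $m$ states satisfies
$$D(R_j\|G^\circ)\le\gamma D_jn\qquad(1\le j\le J)$$
for all large $n$. We also take $n$ so large that $J\max_jT_j\le n_0\le n$. Let $G_\xi$ be the law of the future inputs of $G^\circ$ when it starts from configuration $\xi$. We write $G_\xi\varphi$ for the mean of $\varphi$ under this law.

*Step 2: attaching a memory path.* Let $\tilde G$ be the joint law of inputs and memory under $G^\circ$, up to time $N$. Define $\tilde R_j$ by drawing the inputs from $R_j$, and then drawing the memory path from its conditional law under $\tilde G$ given those inputs. Then $D(\tilde R_j\|\tilde G)=D(R_j\|G^\circ)$. Let $\pi_j$ be the law of $\xi_I$ under $\tilde R_j$.

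Fix $j$, and let $\tilde E$ denote expectation under $\tilde R_j$. Let $\mathcal G_i$ be generated by the inputs and memory up to time $i$, and let $Z_i$ be the logarithm of $d\tilde R_j/d\tilde G$ on $\mathcal G_i$. The sequence $\tilde EZ_i$ is nondecreasing, starts at 0, and is at most $\gamma D_jn$. Telescoping along residue classes gives, for $1\le T\le n_0$,
$$\sum_{i=n_0}^{N-T}\tilde E[Z_{i+T}-Z_i]\le\gamma D_jnT.\tag{11}$$
A change of measure gives, for every $\varphi\ge0$ and $\tilde R_j$-almost surely,
$$G_{\xi_i}\varphi\ge\tilde E\big[\varphi(\zeta_{i+1},\dots,\zeta_{i+T})\,e^{-(Z_{i+T}-Z_i)}\,\big|\,\mathcal G_i\big].\tag{12}$$
Taking $\varphi=1$ shows that $\tilde E(Z_{i+T}-Z_i)^-\le1$.

The quantity $\tilde E[Z_{i+T}-Z_i]$ is the mean conditional relative entropy of the next $T$ steps, given $\mathcal G_i$. Discard the memory coordinates of those steps, and average over the past and over $i=I$. Neither operation increases relative entropy. So (11) implies that, on sequences of $T$ inputs,
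$$D\Big(r_j^{\otimes T}\,\Big\|\int G_\xi\,\pi_j(d\xi)\Big)\le\gamma D_jT.\tag{13}$$

*Step 3: many configurations anticipate scale $j$.* Split a sequence of $lT_j$ inputs into $l$ consecutive blocks of length $T_j$, and define
$$\varphi_{j,l}=\prod_{\text{blocks}}\min\Big\{e^C,\prod_{z\text{ in the block}}\frac{r_j(z)}{f(z)}\Big\}.$$
This function is at most $e^{Cl}$, and its mean under $P_1$ is at most 1. Let
$$U_j=\{\xi:\ G_\xi\varphi_{j,l}\ge\delta e^{\delta Cl}\ \text{ for }1\le l\le J\}.$$
We claim that $\pi_j(U_j)\ge\delta$.

Write $T=T_j$. For $n_0\le i\le N-T$, put
$$\ell_i=\sum_{p=i+1}^{i+T}\ln\frac{r_j(\zeta_p)}{f(\zeta_p)},\qquad \Gamma_i=(Z_{i+T}-Z_i)^++(C-\ell_i)^+.$$
By (9), $\ell_i$ has mean at least $C$ and variance at most $3(C+1)$. Hence $\tilde E(C-\ell_i)^+\le\sqrt{3(C+1)}$. There are at most $2n$ indices $i$, so (10) and (11) give
$$\sum_i\tilde E\Gamma_i\le(1-3\delta)Cn.$$

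Call $i\in\{n_0,\dots,n_0+n-1\}$ *bad* if, for some $l\le J$,
$$\Gamma_i+\Gamma_{i+T}+\dots+\Gamma_{i+(l-1)T}>(1-\delta)Cl.$$
We count the bad indices by the covering argument behind F. Riesz's one-sided maximal inequality. In each residue class modulo $T$, take the first bad index and a run of $l$ terms that witnesses it. Then take the first bad index after that run, and continue. The runs are disjoint and contain every bad index. So there are at most $\sum_i\Gamma_i/((1-\delta)C)$ bad indices.

It follows that $I$ is not bad with probability at least $1-(1-3\delta)/(1-\delta)\ge2\delta$. Put $p_i=\tilde R_j(i\text{ is not bad}\mid\mathcal G_i)$. Since $p_I\le1$ and $\tilde Ep_I\ge2\delta$, we have $p_I\ge\delta$ with probability at least $\delta$.

When $i$ is not bad, for every $l\le J$,
$$\ln\varphi_{j,l}(\zeta_{i+1},\dots,\zeta_{i+lT})-(Z_{i+lT}-Z_i)\ \ge\ Cl-\sum_{p=0}^{l-1}\Gamma_{i+pT}\ \ge\ \delta Cl.$$
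By (12), applied with length $lT$, the inequality $p_i\ge\delta$ implies $\xi_i\in U_j$ almost surely. This proves the claim.

*Step 4: these configurations are seldom used at loads closer to saturation.* Let $l\ge1$ with $j+l\le J$, and put $T=lT_j$. Apply (13) at index $j+l$, and use Pinsker's inequality twice. On $T$ inputs, the total variation distance between $\int G_\xi\,\pi_{j+l}(d\xi)$ and $f^{\otimes T}$ is then at most
$$\sqrt{\gamma TD_{j+l}/2}+\sqrt{TD_{j+l}/2}\ \le\ 2\sqrt{l(C+1)}\,\lambda^l\ \le\ e^{-Cl}.$$
Here we used $D_{j+l}\le2\lambda^{2l}D_j$, which follows from (9). Therefore $\int G_\xi\varphi_{j,l}\,\pi_{j+l}(d\xi)\le2$. Markov's inequality gives
$$\pi_{j+l}(U_j)\le(2/\delta)\,e^{-\delta Cl}.\tag{14}$$

*Step 5: counting.* The sets $U_j'=U_j\setminus\bigcup_{i<j}U_i$ are disjoint. By Step 3, (14) and (10), each satisfies $\pi_j(U_j')\ge\delta/2$.

Put $\bar\sigma=\sqrt2\,\|x\|$. Since $1/2\le r_j/f\le2$, we have $\bar\sigma/2\le\sigma_{r_j}\le\bar\sigma$, and so $\mathcal N_{\sigma_{r_j}}\le2\mathcal N_{\bar\sigma}$. Let $\Omega_n$ be the product of $\mathcal N_{\bar\sigma}\Pi_n$ and counting measure on the memory states. Its total mass is $m$. By Lemma 4, $\pi_j(U)\le2\Omega_n(U)+o(1)$, uniformly over sets $U$ of configurations. Thus
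$$J\delta/2\le\sum_{j=1}^J\pi_j(U_j')\le2m+o(1).$$
Letting $n\to\infty$ gives $m\ge\delta J/4$. We may take $c_1=\delta/(4\ln(1/\lambda))$. ■

Finiteness of the memory is essential. A countable mixture of the samplers in Proposition 2(a) covers $[1-\varepsilon_0,1)$, by the argument used for the upper bound.

The lower bounds use the estimator only through (7). They therefore remain valid if the horizon in (1) is replaced by a stopping time $\tau'\ge\tau$ with $E_\theta\tau'<\infty$, and the cost by an $\mathcal F_{\tau'}$-measurable $h$ with $|h|\ge1$.

## 4. The Threshold in Some Examples

### 4.1. The Number of Customers in a GI/M/1 Busy Cycle

This is Example 4.3 of L'Ecuyer (1995). The service time $B$ is exponential with mean $\theta$. The interarrival time $A$ has mean 1 and variance $c_A^2\in(0,\infty)$, and $h=\tau$. Take $\nu$ to be Lebesgue measure times the law of $A$.

Assumption C holds with $V$ a multiple of $1+B$. Since $d=B-1$ and $x=B-A$,
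$$\rho^2=\frac1{1+c_A^2},\qquad k^*=1+\frac1{c_A^2},\qquad \Lambda_k=\frac{c_A\sqrt{k-1}+1}{c_A\sqrt{k-1}-1}\quad(k>k^*).$$
So a finite variance up to saturation is attainable if $c_A<1$. If $c_A>1$, no finite-memory sampler attains it.

In this model, Lemmas 1(b), 3 and 5 hold at every $\theta\in(0,1)$, with the same proofs. Indeed, the drift is negative, $d_\theta$ is centered and nondegenerate, and both $d_\theta$ and $\ln(f_\theta/f)$ are bounded by a multiple of $1+B$, locally uniformly in $\theta$. This allows an exact answer for the whole stability region.

**PROPOSITION 4.** *In this model, the following are equivalent.*

*(i) $Ee^{-sA}\le1/(1+s)$ for all $s\ge0$.*

*(ii) Some memoryless sampler covers every $\theta\in(0,1)$ at order 2.*

*(iii) Every $\theta\in(0,1)$ is covered at order 2 by the independent sampler that leaves the arrivals unchanged and draws the $i$-th service time from the exponential law with rate $1+i^{-1/4}$.*

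*Under the sampler in (iii), $\tau$ has moments of all orders.*

Condition (i) defines the $\mathcal L$-class of Klefsjö (1983).

PROOF. The last assertion follows from Lemma 1(d), and (iii) implies (ii).

Assume (i). Put $\mu=1/\theta>1$, $\eta_i=i^{-1/4}$ and $s=\mu-1$. Then
$$\Phi_2(\theta,g_i,s)=\frac{\mu^2\,Ee^{-sA}}{(1+\eta_i)(\mu-\eta_i)}\le\Big(1+\frac{\eta_i(\mu-1-\eta_i)}{\mu}\Big)^{-1}.$$
For some $c>0$, this is at most $\exp(-c\,i^{-1/4})$ for all large $i$. Also, $\Phi_2(\theta,g_i,0)\le\mu^2/(2\mu-2)$.

On $\{\tau=n\}$, we have $S(\theta)^2\le n\theta^{-4}\sum_{j\le n}(B_j+\theta)^2$. Apply Lemma 1(a) with $w_i=f_\theta^2/g_i$, and multiply the $j$-th weight by $(B+\theta)^2$. This multiplies the $j$-th integral by a bounded factor, since its integrand is exponential in $B$ with rate at least $\mu-1$. Summing over $j$ gives
$$E_G[\psi(\theta)^2;\tau=n]\le Kn^4\exp(-c\,n^{3/4}).$$
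This is summable in $n$, which proves (iii).

Now assume (ii). Apply (8) with $k=2$, $r_1=f$ and any test density $r_2=r$. First let $\theta_1\uparrow1$, so that $D(f\|f_{\theta_1})\to0$. Next let $M'\to\infty$, so that $\chi\to1$. Finally let $M\to\infty$, so that $D(r\|r_M)\to D(r\|f)$. We obtain
$$D(r\|f)\le2D(r\|f_{\theta_2})\qquad\text{for every }\theta_2\in(0,1).\tag{15}$$

Suppose that (i) fails at some $s>0$. Tilt the law of $A$ by $e^{-sA}$, and let $\theta_2\in(0,1)$ be the tilted mean. Let $r$ be the joint density of this tilted $A$ and an independent exponential $B$ with mean $\theta_2$. It is a test density, and
$$D(r\|f_{\theta_2})=-s\theta_2-\ln Ee^{-sA}<-s\theta_2+\ln(1+s)\le\theta_2-1-\ln\theta_2.$$
On the other hand, $D(r\|f)=D(r\|f_{\theta_2})+\theta_2-1-\ln\theta_2$. Hence $D(r\|f)>2D(r\|f_{\theta_2})$, contradicting (15). ■

### 4.2. The M/M/1 Queue

For Poisson arrivals, $k^*=2$ and (i) holds with equality. Thus one run, with service rates $1+i^{-1/4}$, gives an unbiased estimator of the derivative of $E_\theta[\tau]$ with finite variance at **every** stable load. This sampler belongs to the class considered in L'Ecuyer (1995).

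Proposition 3 shows that the order 2 is best possible. For any $k>2$, every finite-memory sampler fails to cover some loads arbitrarily close to 1. For memoryless samplers, the largest ratio of distances to saturation has the following heavy-traffic limits.

| Order $k$ | Largest ratio |
|---|---|
| $k\le2$ | $\infty$ |
| $3$ | $3+2\sqrt2\approx5.83$ |
| $4$ | $2+\sqrt3\approx3.73$ |

The fourth moment is the one needed for the usual variance estimator to have a finite variance itself.

At $k=k^*$, the correlation alone does not decide the matter for memoryless samplers. Suppose that $c_A=1$ and $EA^3<6$, as when $A$ equals 0 or 2 with equal probabilities. Then $k^*=2$ again, but (i) fails for all small $s>0$. In the last proof, $\theta_2\to1$ as $s\downarrow0$. So, in contrast with the Poisson case, no memoryless sampler covers any interval $(\theta_1,1)$ at order 2.

### 4.3. Queues in Tandem

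Consider $p\ge2$ exponential stations in series, all with mean service time $\theta$, fed by a Poisson process of rate 1. Let $\zeta_i=(B_i^1,\dots,B_i^p,A_i)$. Take both the horizon and the cost to be the number $\tau'$ of customers in the first regenerative cycle of the network.

This number has a finite mean for $\theta<1$. It is at least the number $\tau$ in the first busy cycle of station 1, so the remark at the end of §3.4 applies. Here $x=B^1-A$ and $d=\sum_j(B^j-1)$, which give
$$\rho^2=\frac1{2p},\qquad k^*=\frac{2p}{2p-1}<2.$$
Already with two stations, no independent sampler, and no finite mixture of such samplers, gives a finite variance on an interval ending at saturation.

## 5. Conclusion

Under Assumption C, one correlation coefficient determines which moments a finite-memory sampler can keep finite up to saturation, apart from the boundary order $k^*$. Below that order, independent variates are enough. Above it, no choice of densities and no weakening of the sufficient conditions can remove the limitation, and the memory must grow logarithmically as the load approaches 1.

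The lower bounds concern the estimator (1) for a given description of the inputs. Another description can change $\rho$, and other derivative estimators are not restricted by these results. A sampler that stores a real-valued statistic besides $W_i$ also lies outside the class. We have not determined the best constant in Proposition 3, or a general criterion at $k=k^*$.
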